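# Hidden units, weight size and Bayes a posteriori probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Funahashi showed that a three-layer neural network with $2n$ hidden units can approximate the a posteriori probability of two $n$-dimensional Gaussian classes, and later work showed that $n+1$ units suffice. In both constructions the weights diverge. We ask what the remaining units gain when the output weights are bounded by $B$ and the difference of the covariance matrices is nonsingular. First, we prove that the least error with $m$ logistic units has exact order $1$ for $m\le n$, $B^{-1}$ for $n<m<2n$, and $B^{-2}$ for $m=2n$. Thus $2n$ is a sharp threshold. Second, for arctangent units and a definite covariance difference, the exact order is $B^{-\lfloor m/n\rfloor}$ for every $m>n$. Third, logistic units eventually beat this law: their exponent is at least $(3/2-o(1))m/n$. The lower bounds also limit the speed of Back-Propagation learning.

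*Keywords:* Three-layer neural network; Bayes decision theory; Weight size; Order of approximation; Hankel matrix; Back-propagation algorithm

## 1. Introduction

A neural network trained by least squares on class labels estimates the a posteriori probability (Ruck et al., 1990). For two Gaussian classes in $R^n$, Funahashi (1998) proved that $2n$ hidden units give arbitrary accuracy, by assigning two units to each principal axis of the quadratic discriminant function. Ito and Srinivasan (2005) reduced the number to $n$ with direct input–output connections. One almost linear unit can replace these connections, so $n+1$ units suffice, and the number $2n$ appears to be an accident of the proof. However, these constructions need unbounded weights. This leads to the following problems:

1. When the size of the weights is limited, are $2n$ hidden units essentially better than $n+1$? If so, where does the improvement occur?
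2. What is gained from still more units, and does the answer depend on the sigmoid function?

Divergence of weights at a fixed architecture was studied by Petersen et al. (2021), and for polynomial targets by Kranz et al. (2025). Upper bounds on the weights needed for polynomials were given by De Ryck et al. (2021) and Maiale et al. (2025). Mahan et al. (2021) obtained error $O(1/B)$ with weights of size $B$ when the target is the derivative of the activation function, and asked how such rates depend on the target, activation and architecture. Li et al. (2026) found sharp trade-offs between width and weight size in the worst case over Hölder balls, using a specially designed activation. We know of no earlier matching bounds for a fixed quadratic target and a standard sigmoid.

We solve the first problem for every pair of Gaussian classes whose covariance difference is nonsingular. The order of the error is $B^{-1}$ from $n+1$ to $2n-1$ units, and becomes $B^{-2}$ at exactly $2n$ units. For the second problem, we find the order at every width for the arctangent when the covariance difference is definite, and prove that the logistic function does strictly better at large widths. The exact logistic order at large widths is left open.

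## 2. Three-layer networks with bounded weights

Let $\omega_1,\omega_2$ be two classes with positive a priori probabilities, and let $p(x)$ be the density of the input $x\in R^n$. Put $\sigma(t)=1/(1+e^{-t})$. A network with $m$ hidden units has output $\sigma(N(x))$, where

$$N(x)=\tau+\sum_{j=1}^m c_j\,\phi(w_j\cdot x+\theta_j).$$

The hidden units are either *logistic*, $\phi=\sigma$, or *arctangent*, $\phi(t)=1/2+\pi^{-1}\arctan t$. We denote the vector of all parameters by $\Theta$ and define

$$e(\Theta)^2=\int_{R^n}\bigl[\sigma(N(x))-p(\omega_1|x)\bigr]^2p(x)\,dx .$$

With teacher signals $1$ and $0$ and infinitely many samples, the mean-squared error equals $e(\Theta)^2$ plus a constant (Ruck et al., 1990). Our subject is

$$e_m(B)=\inf\{e(\Theta):\ |c_1|,\dots,|c_m|\le B\},\qquad B\ge1 .$$

Only the output weights are restricted here. In our constructions all parameters are $O(B)$, so the results also hold when every parameter is bounded by $B$.

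We write $X\lesssim Y$, or $X=O(Y)$, for an inequality with a constant that may depend on $n$, $m$, $\phi$ and the class distributions, but not on $B$ or $\Theta$. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## 3. The Gaussian discriminant function

Suppose that the classes are Gaussian with covariance matrices $\Sigma_1,\Sigma_2$. Then $p(\omega_1|x)=\sigma(g(x))$, where the log-odds $g$ is a quadratic polynomial with Hessian

$$A=\Sigma_2^{-1}-\Sigma_1^{-1}$$

(cf. Funahashi, 1998). Throughout the paper we assume that $A$ is nonsingular, which is equivalent to $\det(\Sigma_1-\Sigma_2)\neq0$. Hence, for some $x_*$,

$$g(x)=g(x_*)+\tfrac12(x-x_*)^TA(x-x_*).$$

Let $\nu$ be the larger of the number of positive eigenvalues and the number of negative eigenvalues of $A$. Thus $n/2\le\nu\le n$, and $\nu=n$ when $\Sigma_1-\Sigma_2$ is definite. Exchanging the classes and replacing $N$ by $-N$ preserves the error. We may therefore fix a subspace $V\subset R^n$ of dimension $\nu$ on which $A$ is positive definite.

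## 4. Order of approximation of the a posteriori probability

### 4.1. Relationship between hidden units, weight size and error

We say that $m$ units have *contact of order $J$* if some function $f$ of the same form as $N$ satisfies

$$f(x)=\tfrac12x^TAx+O(|x|^J)\qquad(x\to0).$$

**Proposition 1.**

(a) *For either sigmoid, $n+1$ units have contact of order $4$.*

(b) *For either sigmoid and every integer $s\ge2$, $sn$ units have contact of order $2s+2$.*

(c) *For every $\eta>0$ there is $s_0$, depending only on $\eta$, such that $sn$ logistic units have contact of order at least $(3-\eta)s$ for all $s\ge s_0$.*

All derivatives of $\phi$ are bounded. By Taylor's formula, the remainder estimate in the definition of contact therefore holds on all of $R^n$. For $0<\epsilon\le1$, take

$$N(x)=g(x_*)+\epsilon^{-2}f(\epsilon(x-x_*)).$$

Its parameters are $O(\epsilon^{-2})$, and $|N(x)-g(x)|\lesssim\epsilon^{J-2}|x-x_*|^J$. Since $\sigma$ is Lipschitz and $p$ has all moments, contact of order $J$ implies

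$$e_m(B)\lesssim B^{-(J-2)/2}.\tag{1}$$

The next proposition applies to arbitrary networks, whether or not they arise from such a rescaling.

**Proposition 2.**

(a) *For either sigmoid, $e_m(B)\gtrsim1$ if $m\le n$.*

(b) *For logistic units, $e_m(B)\gtrsim B^{-1}$ if $m<2n$.*

(c) *For logistic units, $e_m(B)\gtrsim B^{-2}$ if $m<2n+\nu$.*

(d) *For arctangent units, $e_m(B)\gtrsim B^{-\lfloor m/\nu\rfloor}$ if $m>n$.*

Unused units may be given output weight zero. Hence (1) and the two propositions yield the following three theorems.

**Theorem 1. (Main Theorem)** *For logistic hidden units,*

$$e_m(B)\asymp\begin{cases}1,& m\le n,\\ B^{-1},& n<m<2n,\\ B^{-2},& 2n\le m<2n+\nu.\end{cases}$$

*The last range always contains $m=2n$. It is $2n\le m<3n$ when $\Sigma_1-\Sigma_2$ is definite.*

**Theorem 2.** *For arctangent hidden units and $m>n$,*

$$B^{-\lfloor m/\nu\rfloor}\lesssim e_m(B)\lesssim B^{-\lfloor m/n\rfloor}.$$

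*In particular, $e_m(B)\asymp B^{-\lfloor m/n\rfloor}$ when $\Sigma_1-\Sigma_2$ is definite.*

**Theorem 3.** *For logistic hidden units, $e_m(B)\lesssim B^{-\lfloor m/n\rfloor}$ for all $m>n$. Moreover, for every $\eta>0$,*

$$e_m(B)\lesssim B^{-(3/2-\eta)m/n}$$

*whenever $m/n$ exceeds a constant depending only on $\eta$.*

Thus accuracy $\delta$ requires weights of order $\delta^{-1}$ when $n<m<2n$, but only of order $\delta^{-1/2}$ when $m=2n$. The proof shows that Funahashi's symmetric pairs attain the latter order if their bias is $\log(5+2\sqrt6)$, a zero of $\sigma^{(4)}$.

Theorem 1 has the following consequences for learning.

**Theorem 4.** *Consider logistic hidden units. Put $s=1$ if $n<m<2n$, and $s=2$ if $2n\le m<2n+\nu$.*

(a) *With weight decay $0<\lambda\le1$, we have $\inf_\Theta\{e(\Theta)^2+\lambda|\Theta|^2\}\asymp\lambda^{s/(s+1)}$.*

(b) *Every solution of the continuous-time Back-Propagation equation $\dot\Theta=-\nabla(e^2)(\Theta)$ satisfies*

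$$\limsup_{t\to\infty}\ t^{s/(s+1)}e(\Theta(t))^2>0 .$$

**Proof.** Theorem 1 gives $e(\Theta)\gtrsim(1+|\Theta|)^{-s}$, and the construction for (1) attains this order. Balancing the two terms proves (a).

For (b), put $L(t)=e(\Theta(t))^2$. Since $\dot L=-|\dot\Theta|^2$, we have

$$|\Theta(t')-\Theta(t)|\le\sqrt{(t'-t)L(t)}\qquad(t'>t).$$

In particular, the solution exists for all $t\geq 0$. If $L(t)=o(t^{-s/(s+1)})$, summation over dyadic intervals gives $|\Theta(t)|=o(t^{1/(2s+2)})$. The lower bound for $e(\Theta)$ then gives $t^{s/(s+1)}L(t)\to\infty$, a contradiction. *q.e.d.*

We now prove the propositions. Since $\sigma(t)=(1+\tanh(t/2))/2$, we may work with $\phi=\tanh$ or $\phi=\arctan$ whenever convenient. With $u=\tanh t$, we have $\tanh^{(k)}t=(1-u^2)P_k(u)$, where $P_1=1$ and $P_{k+1}=((1-u^2)P_k)'$. In particular,

$$\begin{gathered}P_2=-2u,\qquad P_3=2(3u^2-1),\qquad P_4=8u(2-3u^2),\\ P_5=8(2-15u^2+15u^4),\qquad P_6=-16u(17-60u^2+45u^4).\end{gathered}\tag{2}$$

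### 4.2. Proof of Proposition 1

For $k\ge1$, the derivative $\phi^{(k)}$ tends to zero at $\pm\infty$. It is a positive function times a polynomial of degree $k-1$ in $\tanh t$ or in $t$. By Rolle's theorem it has exactly $k-1$ real zeros, all simple. Consequently, consecutive derivatives have no common zero.

For (a), choose $\theta$ with $\phi'''(\theta)=0$, so that $\phi''(\theta)\ne0$. Let $d\in\{1,-1\}^n$ list the signs of the eigenvalues of $A$. At $x=0$, the function

$$\frac1{\phi''(\theta)}\Bigl\{\sum_{j=1}^nd_j\phi(\theta+x_j)+T\phi(\theta-d\cdot x/T)\Bigr\}$$

has vanishing first and third derivatives, and Hessian $\operatorname{diag}(d)+dd^T/T$. For large $T$ this matrix has the signature of $A$. A linear substitution, given by Sylvester's law of inertia, and subtraction of a constant prove (a).

For (b) and (c), we diagonalize $A$ and use $s$ units on each axis. It then suffices to obtain the stated contact with $t^2/2$ in one variable. For a sum $f_P(t)=\sum_jc_j\phi(a_jt+\theta_j)$ with parameter vector $P$, put $F_k(P)=f_P^{(k)}(0)$. We use two definitions.

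- The pair $(s,J)$ is *attainable* if some $s$-unit sum has $(F_1,\dots,F_{J-1})=(0,1,0,\dots,0)$ and $F_J\ne0$, and the differential of $(F_1,\dots,F_{J-1})$ is surjective there.
- A *$(q,J,L)$-block* is a $q$-unit sum with $F_J\ne0$, $F_{J+1}=\dots=F_{J+L-1}=0$ and $F_{J+L}\ne0$, at which the differential of $(F_J,\dots,F_{J+L-1})$ is surjective.

We join such sums at widely separated scales, an idea familiar from Viro's patchworking of real polynomials.

**Lemma 1.** *If $(s,J)$ is attainable and a $(q,J,L)$-block exists, then $(s+q,J+L)$ is attainable.*

**Proof.** Let $P_0$ and $Q_0$ be the two parameter vectors. Rescale the output weights of the block so that $F_J(Q_0)=-F_J(P_0)$. The $k$th derivative of $f_P(t)+\rho^Jf_Q(t/\rho)$ at zero equals, up to a power of $\rho$,

$$\Phi_k=\begin{cases}F_k(P)+\rho^{J-k}F_k(Q),&k\le J,\\ \rho^{k-J}F_k(P)+F_k(Q),&k>J.\end{cases}$$

These functions are smooth at $\rho=0$. At $(P_0,Q_0,0)$ we have $(\Phi_1,\dots,\Phi_{J+L-1})=(0,1,0,\dots,0)$ and $\Phi_{J+L}\ne0$. The differential of $(\Phi_1,\dots,\Phi_{J+L-1})$ in $(P,Q)$ is block triangular there, with surjective diagonal blocks. By the implicit function theorem, the equations can be solved near $(P_0,Q_0)$ for small $\rho>0$. Surjectivity and $\Phi_{J+L}\neq0$ persist. *q.e.d.*

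**Lemma 2.** *For either sigmoid, $(2,6)$ is attainable, and a $(1,J,2)$-block exists for every $J\ge2$.*

**Proof.** For the block, take $c\phi(t+\theta)$ with $c=1$ and $\phi^{(J+1)}(\theta)=0$. The Jacobian matrix of $(F_J,F_{J+1})$ in $(c,\theta)$ is diagonal, with the nonzero entries $\phi^{(J)}(\theta)$ and $\phi^{(J+2)}(\theta)$.

For the pair, write $\phi_k=\phi^{(k)}(\theta)$. Take $u=\tanh\theta=\sqrt{2/3}$ for $\tanh$, and $\theta=1$ for $\arctan$. Then $(\phi_1,\dots,\phi_6)$ is, respectively,

$$\tfrac13\bigl(1,-2u,2,0,-\tfrac{32}3,48u\bigr)\quad\text{or}\quad\bigl(\tfrac12,-\tfrac12,\tfrac12,0,-3,15\bigr).$$

The sum $\{\phi(\theta+t)+\phi(\theta-t)\}/(2\phi_2)$ has the required derivatives.

Parametrize its two units as $c_\pm\phi(\theta_\pm\pm a_\pm t)$. To first order, equal variations of the two triples $(c_\pm,a_\pm,\theta_\pm)$ change only the even derivatives, and opposite variations change only the odd ones. Up to nonzero column factors, the Jacobian row of $F_k$ in either case is $(\phi_k,k\phi_k,\phi_{k+1})$. The rows $k=2,4$ are independent because $\phi_4=0$ and $\phi_2\phi_5\neq0$. The rows $k=1,3,5$ have determinant $2\phi_3(\phi_2\phi_5+\phi_1\phi_6)>0$. *q.e.d.*

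Lemmas 1 and 2 prove (b). For (c), we construct blocks that gain almost three orders per unit.

**Lemma 3.** *For every integer $r\ge1$, a logistic $(r+1,J,3r)$-block exists for all sufficiently large $J$.*

**Proof.** Let $a>0$ and $0<q<1$. By the geometric series, the unit $c\sigma(at+\log q)$ satisfies

$$F_{J+l}=\sum_{h\ge1}\mu_h(ha)^l,\qquad \mu_h=-c(-q)^h(ha)^J.$$

We regard it as a system of signed masses $\mu_h$ at the points $ha$. We may prescribe $a$ and any $\mu_1,\mu_2$ of opposite signs with $|\mu_2|<|\mu_1|$, by taking $q=2^{-J}|\mu_2/\mu_1|$. The parameters of the unit depend smoothly on these data, and

$$\mu_h=\mu_2\Bigl(\frac{\mu_2}{\mu_1}\Bigr)^{h-2}\Bigl(\frac h{2^{h-1}}\Bigr)^J.\tag{3}$$

Put $I=\{r,\dots,2r-1\}$. Let $\Lambda(f)$ be the divided difference of $f(x)/x$ on the following $3r$ nodes: each $k\in I$ twice, and each $2k$, $k\in I$, once. Then

$$\Lambda(1)\ne0,\qquad\Lambda(x^l)=0\quad(1\le l<3r),\qquad\Lambda(x^{3r})=1.\tag{4}$$

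Indeed, $|\Lambda(1)|$ is the reciprocal of the product of the nodes, and the other values are divided differences of monomials. We can write

$$\Lambda(f)=\sum_{k\in I}\{\alpha_k^0f(k)+\beta_k^0\,kf'(k)+\gamma_k^0f(2k)\},$$

where

$$\frac1{\gamma_k^0}=2k\prod_{h\in I}(2k-h)^2\prod_{h\in I,\,h\ne k}(2k-2h).$$

Thus $\gamma_k^0$ has sign $(-1)^{k-1}$.

Let $\ell$ be the affine function that agrees with $\log x$ at $r-1/2$ and $2r-1/2$. Our first unit has $a=1$, $c=e^{-J\ell(0)}$ and $q=e^{-J\ell'}$. Its mass at $h$ is $(-1)^{h-1}W_h$, where $W_h=e^{J(\log h-\ell(h))}$. As $J\to\infty$, strict concavity of the logarithm and dominated convergence give

$$W_k\to\infty\quad(k\in I),\qquad\sum_{h\notin I}W_hh^{3r}\to0 .$$

For each $k\in I$, let $(\alpha_k,\beta_k,\gamma_k)$ vary in a small fixed neighborhood of $(\alpha_k^0,\beta_k^0,\gamma_k^0)$. Add one unit with

$$\mu_1=(-1)^kW_k+\alpha_k,\qquad\mu_2=\gamma_k,\qquad a=k(1+\beta_k/\mu_1).$$

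For large $J$ these data are admissible, by the sign of $\gamma_k^0$. The first mass of this unit nearly cancels the mass of the first unit at $k$:

$$(-1)^{k-1}W_kk^l+\mu_1a^l=\alpha_kk^l+\beta_k\,lk^l+O(1/W_k).$$

Its second mass contributes $\gamma_k(2k)^l+O(1/W_k)$. By (3) and $h\le2^{h-1}$, its remaining masses contribute $O(1/W_k)$. The sum of the $r+1$ units therefore satisfies

$$F_{J+l}\longrightarrow\sum_{k\in I}\{\alpha_kk^l+\beta_k\,lk^l+\gamma_k(2k)^l\},\qquad0\le l\le3r .$$

The expressions above are holomorphic in the $3r$ variables $\alpha_k,\beta_k,\gamma_k$, and the estimates are uniform on a fixed complex neighborhood. Hence their first derivatives converge as well.

For $0\le l<3r$, the limit is an invertible linear map, by unique solvability of Hermite interpolation. By the inverse function theorem, for large $J$ the equations

$$F_{J+l}=\Lambda(x^l),\qquad 0\le l<3r,$$

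have a real solution with invertible Jacobian, and this solution tends to $(\alpha_k^0,\beta_k^0,\gamma_k^0)_{k\in I}$. At this solution $F_{J+3r}\to1$. By (4), we have the required block. *q.e.d.*

Fix $r$, and take $s_1\ge2$ so large that Lemma 3 applies to every $J\ge2s_1+2$. Starting from the attainable pair $(s_1,2s_1+2)$, Lemma 1 shows that

$$\bigl(s_1+k(r+1),\ 2s_1+2+3rk\bigr)$$

is attainable for every $k\ge0$. Given $s\geq s_1$, take $k=\lfloor(s-s_1)/(r+1)\rfloor$. The resulting order of contact, divided by $s$, tends to $3r/(r+1)$. Since $r$ is arbitrary, (c) follows.

### 4.3. Proof of Proposition 2

We first prove (a). If $m\le n$, choose a unit vector $v$ orthogonal to $w_1,\dots,w_{m-1}$, with its sign chosen so that $c_mw_m\cdot v\ge0$. Then $\sigma(N)$ is nondecreasing in the direction $v$. Suppose that the errors of a sequence of such networks tend to zero. The outputs converge to $\sigma(g)$ locally in $L^2$, and a subsequence of the directions converges to a unit vector $v_\infty$. Passing to the limit in the sense of distributions gives $v_\infty^TA(x-x_*)\ge0$ for all $x$. This is impossible because $A$ is nonsingular.

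For the other parts, we pass from the statistical error to derivatives at one point. The method of counting monotone pieces is standard in tame geometry (cf. Yomdin and Comte, 2004).

**Lemma 4.** *Fix an integer $K\geq 2$. There are constants $\delta_0,C>0$, independent of $\Theta$, with the following property. If $0<\delta\le\delta_0$ and $e(\Theta)\le\delta$, then some $x_0\in[0,1]^n$ satisfies*

$$|\partial^\beta(N-g)(x_0)|\le C\delta\quad(|\beta|\le K),\qquad |w_j|\le C|w_j\cdot x_0+\theta_j|\quad(1\le j\le m).$$

**Proof.** Put $h=N-g$. On the cube, $p$ is bounded below and $\sigma(g)$ stays in a compact subset of $(0,1)$. For small $\delta_0$, Chebyshev's inequality therefore gives $|h|\le C_1\delta$ outside a set of measure at most $1/4$.

On any line parallel to an axis, each $\partial^\beta h$ with $1\le|\beta|\le K$ either vanishes identically or has fewer than $Z$ zeros, where $Z$ depends only on $m$ and $K$. For $\arctan$, this holds because the restriction is a rational function of bounded degree. For $\tanh$, multiply by $\prod_j\cosh^{K+1}(w_j\cdot x+\theta_j)$. The result is a sum of at most $(K+2)^m$ real exponentials with affine coefficients, and repeated use of Rolle's theorem bounds its number of zeros.

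Let $G=\partial^\beta h$ with $|\beta|<K$. On each monotone piece of $G$ along the $l$th coordinate, the integral of $|\partial_lG|$ over $\{|G|\le\eta\}$ is at most $2\eta$. By Fubini's theorem, the set

$$\{x\in[0,1]^n:\ |G|\le\eta,\ |\partial_lG|>L\eta\}$$

has measure at most $2Z/L$. Apply this with $\eta=C_1L^{|\beta|}\delta$ for all $\beta$ and $l$, and fix $L$ so large that these sets have total measure at most $1/4$. Outside the sets removed so far, induction gives $|\partial^\beta h|\le C_1L^{|\beta|}\delta$ for $|\beta|\le K$.

Finally, each slab $|w_j\cdot x+\theta_j|<|w_j|/C$ meets the cube in measure at most $2\sqrt n/C$. For large $C$, these slabs remove measure at most $1/4$. Any remaining point serves as $x_0$. *q.e.d.*

From now on $\phi$ is $\tanh$ or $\arctan$, $|c_j|\le B$, and $\delta$ is a positive number with $e(\Theta)\le\delta$. Since $B\ge1$, it suffices to treat small $\delta$. Units with $w_j=0$ are absorbed into $\tau$.

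For any $m$ vectors $d_j$ in a Euclidean space of fixed dimension, there is a unit vector $v$ such that

$$|d_j\cdot v|\gtrsim|d_j|\qquad\text{for all }j,\tag{5}$$

because $m$ sufficiently thin equatorial bands cannot cover the sphere. Apply this to the $w_j$, and put $a_j=w_j\cdot v$ and $b_j=w_j\cdot x_0+\theta_j$. Then $|a_j|\asymp|w_j|$. The $k$th derivative of the Hessian of $N$ in the direction $v$, at $x_0$, is

$$H_k=\sum_jc_j\phi^{(k+2)}(b_j)\,a_j^k\,w_jw_j^T .$$

Lemma 4 gives

$$H_0=A+O(\delta),\qquad H_k=O(\delta)\quad(1\le k\le K-2).\tag{6}$$

In the case of $\tanh$, take $K=6$ and put $u_j=\tanh b_j$ and $\gamma_j=c_j(1-u_j^2)$. Then $c_j\phi^{(k)}(b_j)=\gamma_jP_k(u_j)$. The function $|b|(1-\tanh^2b)$ is bounded, so Lemma 4 also gives

$$|\gamma_j|\le B,\qquad|\gamma_j||w_j|\lesssim B.\tag{7}$$

Since $A$ is nonsingular, every $y\in\mathbb C^n$ satisfies

$$|y|\lesssim|H_0y|\lesssim\sum_j|\gamma_j||a_j||w_j\cdot y|.\tag{8}$$

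**Proof of (b).** Put

$$d_j=\gamma_j\bigl(P_3(u_j)a_j,\ P_4(u_j)a_j^2,\ P_5(u_j)a_j^3\bigr)\in R^3.$$

By (2), neither the pair $P_3,P_4$ nor the pair $P_4,P_5$ has a common zero on $[-1,1]$. Using the first pair when $|a_j|\le1$ and the second otherwise, we obtain $|d_j|\gtrsim|\gamma_j|a_j^2$.

By (5), there is a unit vector $\kappa\in R^3$ such that the numbers $t_j=\kappa\cdot d_j$ satisfy $|t_j|\gtrsim|\gamma_j|a_j^2$. By (6),

$$\sum_jt_jw_jw_j^T=\kappa_1H_1+\kappa_2H_2+\kappa_3H_3=O(\delta).$$

As $m<2n$, one of the two signs occurs fewer than $n$ times among the $t_j$. Choose a real unit vector $y$ orthogonal to the corresponding $w_j$. The terms $t_j(w_j\cdot y)^2$ then have a common sign, so

$$\sum_j|\gamma_j|a_j^2(w_j\cdot y)^2\lesssim\delta .$$

Now (7), (8) and the Cauchy–Schwarz inequality give $1\lesssim\sqrt{B\delta}$. *q.e.d.*

For (c), we need a Hermitian form built from the derivatives of orders two to six, to which each unit contributes at most one positive square. The following weighted Hankel matrix provides it. Choose $\zeta\in\mathbb C$ with

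$$\operatorname{Re}\zeta=\frac{95}{24},\qquad|\zeta|^2=\frac{1050}{67}.$$

This is possible because $95^2\cdot67=604675<604800=1050\cdot24^2$. Define

$$M(u)=\begin{pmatrix}P_2&4P_3&\zeta P_4\\4P_3&\frac{67}6P_4&9P_5\\ \bar\zeta P_4&9P_5&6P_6\end{pmatrix},$$

and let $D(u)$ be its lower right $2\times2$ block.

**Lemma 5.** *For $u\in[-1,1]$, the matrix $D(u)$ has one positive and one negative eigenvalue, both bounded away from zero. There are bounded functions $\kappa_1,\kappa_2:[-1,1]\to\mathbb C$ such that, for all $\xi=(\xi_0,\xi_1,\xi_2)^T\in\mathbb C^3$,*

$$\xi^*M(u)\xi=\chi^*D(u)\chi,\qquad\text{where }\chi=\bigl(\xi_1+\kappa_1(u)\xi_0,\ \xi_2+\kappa_2(u)\xi_0\bigr)^T.$$

**Proof.** Put $z=u^2$. From (2),

$$P_5^2-P_4P_6=64(1-z)\{4+z(12-45z+45z^2)\}.$$

This is positive for $0\le z<1$, and $P_5=16$ at $z=1$. Hence

$$\det D=-67(P_5^2-P_4P_6)-14P_5^2<0$$

on $[-1,1]$. Compactness gives the first assertion.

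Next,

$$\det M=67P_2P_4P_6-81P_2P_5^2-96P_3^2P_6+285P_3P_4P_5-175P_4^3 .$$

Each of the five terms is $128u$ times a polynomial in $z$, with the following coefficients.

| Term | $1$ | $z$ | $z^2$ | $z^3$ | $z^4$ |
|---|---:|---:|---:|---:|---:|
| $67P_2P_4P_6$ | 0 | 4556 | −22914 | 36180 | −18090 |
| $-81P_2P_5^2$ | 324 | −4860 | 23085 | −36450 | 18225 |
| $-96P_3^2P_6$ | 816 | −7776 | 26784 | −38880 | 19440 |
| $285P_3P_4P_5$ | −1140 | 13680 | −52155 | 76950 | −38475 |
| $-175P_4^3$ | 0 | −5600 | 25200 | −37800 | 18900 |

Every column sums to zero. Thus $\det M\equiv0$, and the Schur complement of $D$ in $M$ vanishes. Completing the square, with $(\kappa_1,\kappa_2)^T=D^{-1}(4P_3,\bar\zeta P_4)^T$, proves the second assertion. *q.e.d.*

**Proof of (c).** Let $y_0$ range over the complexification of $V$, and $y_1,y_2$ over $\mathbb C^n$. For the $j$th unit put

$$\xi^{(j)}=(w_j\cdot y_0,\ a_jw_j\cdot y_1,\ a_j^2w_j\cdot y_2)^T,$$

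and let $\chi^{(j)}$ be the associated vector in Lemma 5 at $u=u_j$. The entries of $M$ have the form $h_{kl}P_{k+l+2}$, $0\le k,l\le2$, with constants $h_{kl}$ and $h_{00}=1$. If $|y_0|^2+|y_1|^2+|y_2|^2=1$, it follows from (6) that

$$\sum_j\gamma_j\,\chi^{(j)*}D(u_j)\chi^{(j)}=\sum_{k,l}h_{kl}\,y_k^*H_{k+l}y_l=y_0^*Ay_0+O(\delta).\tag{9}$$

For each $j$ with $\gamma_j\ne0$, require $\chi^{(j)}$ to lie in the negative eigenspace of $\gamma_jD(u_j)$. These are at most $m$ complex linear conditions on a space of dimension $2n+\nu>m$, so they have a normalized solution. Since $A$ is positive definite on $V$, Eq. (9) gives

$$|y_0|^2+\sum_j|\gamma_j||\chi^{(j)}|^2\lesssim\delta .$$

By (7), we obtain $|\gamma_j||\chi^{(j)}|\lesssim\sqrt{B\delta}$.

The first component of $\chi^{(j)}$, together with (7), now gives

$$|\gamma_j||a_j||w_j\cdot y_1|\lesssim\sqrt{B\delta}+|\gamma_j||w_j||y_0|\lesssim B\sqrt\delta .$$

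For $X_j=|\gamma_j||a_j||w_j\cdot y_2|$, the second component and the trivial estimate give, respectively,

$$X_j\lesssim\frac{\sqrt{B\delta}}{|a_j|}+B\sqrt\delta,\qquad X_j\lesssim Ba_j^2 .$$

Using $\min(X,Y)\le X^{1/3}Y^{2/3}$ with $X=Ba_j^2$ and $Y=\sqrt{B\delta}/|a_j|$, we get $X_j\lesssim(B^2\delta)^{1/3}+B\sqrt\delta$. Applying (8) to $y_1$ and $y_2$ yields

$$1\le|y_0|+|y_1|+|y_2|\lesssim(B^2\delta)^{1/2}+(B^2\delta)^{1/3}.$$

Hence $\delta\gtrsim B^{-2}$. *q.e.d.*

**Proof of (d).** We use a vector form of the classical Hankel-form arguments of Prony and Hermite. Put $s=\lfloor m/\nu\rfloor$ and $K=2s+2$. If the assertion is false, there is a sequence of networks and bounds with $B^s\delta\to0$. All limits below refer to this sequence.

With $i=\sqrt{-1}$, we have

$$\arctan^{(k+2)}b=(-1)^{k+1}(k+1)!\,\operatorname{Im}(b-i)^{-k-2}.$$

Define

$$z_j=-\frac{\sqrt B\,a_j}{b_j-i},\qquad\rho_j=\frac{\sqrt B\,w_j}{|b_j-i|},\qquad\lambda_j=\frac{i\,c_j|b_j-i|^2}{B(b_j-i)^2}.$$

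Then $|\lambda_j|\le1$, $|\rho_j|\lesssim|z_j|$, and

$$\sum_j\operatorname{Re}(\lambda_jz_j^k)\,\rho_j\rho_j^T=\frac{B^{k/2}}{(k+1)!}H_k .$$

By (6), this matrix tends to $A$ for $k=0$, and to zero for $1\le k\le2s$. Consequently, for polynomials $y(z)=y_0+y_1z+\dots+y_sz^s$ with bounded coefficients in $V$,

$$\operatorname{Re}\sum_j\lambda_j(\rho_j\cdot y(z_j))^2=y_0^TAy_0+o(1).\tag{10}$$

Put $S(y)=\sum_j|\lambda_j||\rho_j\cdot y(z_j)|^2$. By (10), $S(y)\to0$ implies $y_0\to0$.

Since $(s+1)\nu>m$, we can choose $y$ with $\sum_k|y_k|^2=1$ such that

$$\operatorname{Re}\bigl(\sqrt{\lambda_j}\,\rho_j\cdot y(z_j)\bigr)=0\qquad\text{for all }j.$$

The left side of (10) is then $-S(y)$. Since $A$ is positive definite on $V$, we conclude that $S(y)\to0$ and $y_0\to0$.

Consider the shifted polynomial $y^+(z)=(y(z)-y_0)/z$, and fix $0<\eta\le1$. If $|z_j|\le\eta$, then $|\rho_j\cdot y^+(z_j)|\lesssim\eta$. If $|z_j|>\eta$, then

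$$\sqrt{|\lambda_j|}\,|\rho_j\cdot y^+(z_j)|\lesssim\frac{\sqrt{S(y)}}\eta+|y_0|\longrightarrow0 .$$

As $\eta$ is arbitrary, $S(y^+)\to0$, and therefore $y_1\to0$. Repeating the shift shows that every coefficient of $y$ tends to zero. This contradicts the normalization. *q.e.d.*

## 5. Summary

For two Gaussian classes with nonsingular covariance difference, and output weights bounded by $B$, we obtained the following results.

1. With logistic units, the error has exact order $B^{-1}$ for $n<m<2n$, and $B^{-2}$ for $2n\le m<2n+\nu$. Funahashi's number $2n$ is the least width with error $o(1/B)$.
2. With arctangent units and a definite covariance difference, the exact order is $B^{-\lfloor m/n\rfloor}$ for every $m>n$.
3. With logistic units and large $m/n$, the exponent is at least $(3/2-o(1))m/n$. In the definite case, the two sigmoids therefore have the same orders for $m<3n$ and different orders at all sufficiently large widths.
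4. In the two ranges of item 1, continuous-time Back-Propagation cannot reduce the excess mean-squared error at the rates $o(t^{-1/2})$ and $o(t^{-2/3})$, respectively.

We have not determined the logistic exponent for $m\ge2n+\nu$, and the two bounds of Theorem 2 may differ when $A$ is indefinite. The factor $3/2$ corresponds to one Taylor coefficient for each parameter of a one-dimensional unit. Whether it is asymptotically optimal remains open.

## References

De Ryck, T., Lanthaler, S., & Mishra, S. (2021). On the approximation of functions by tanh neural networks. *Neural Networks, 143*, 732–750.

Funahashi, K. (1998). Multilayer neural networks and Bayes decision theory. *Neural Networks, 11*, 209–213.

Ito, Y., & Srinivasan, C. (2005). Bayesian decision theory on three-layer neural networks. *Neurocomputing, 63*, 209–228.

Kranz, J., Gallon, D., Dereich, S., & Jentzen, A. (2025). SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.

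Li, B., Shen, Z., Yang, H., & Zhang, S. (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

Mahan, S., King, E. J., & Cloninger, A. (2021). Nonclosedness of sets of neural networks in Sobolev spaces. *Neural Networks, 137*, 85–96.

Maiale, F. P., Trofimova, A., & De Marinis, A. (2025). Approximation bounds for norm constrained deep neural networks. arXiv:2512.20422.

Petersen, P., Raslan, M., & Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics, 21*, 375–444.

Ruck, D. W., Rogers, S. K., Kabrisky, M., Oxley, M. E., & Suter, B. W. (1990). The multilayer perceptron as an approximation to a Bayes optimal discriminant function. *IEEE Transactions on Neural Networks, 1*, 296–298.

Yomdin, Y., & Comte, G. (2004). *Tame geometry with application in smooth analysis*. Berlin: Springer.
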